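# How Robust Is Greedy Subspace Clustering?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fully random model of subspace clustering, each of $L$ random $d$-dimensional subspaces of $\mathbb R^p$ carries $n$ uniform points, $N=nL$ in all. Park, Caramanis and Sanghavi showed that a greedy algorithm succeeds when $d/p\lesssim\log n/\log N$. This improved on the condition $d/p\lesssim\log(n/d)/\log N$ known for $\ell_1$-minimization. We show that, when there are many subspaces, neither their algorithm nor any low-degree polynomial can achieve this gain robustly.

Let each point be moved by at most $\eta$ *inside its own subspace*, so that the data stay noiseless. We construct such a perturbation that defeats all polynomials of degree $O(\log N)$ once
$$\frac dp\gg\frac{\log(n/(\eta d))}{\log N}.$$
A constant factor below this level, thresholding clusters nearly all points under every such perturbation. The level is the $\ell_1$ rate for constant $\eta$ and the greedy rate for $\eta=1/d$. The proof gives a general lower bound for clustering randomly rotated point configurations of small coherence, with no noise and no outliers.

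## 1 Introduction

In subspace clustering we observe unlabeled points on a union of linear subspaces and must decide which points share a subspace. Algorithms are commonly compared in the fully random model, by how large they allow $d/p$ to be. Thresholding (TSC) [6] and LRSSC [19] are guaranteed up to order $1/\log N$. Sparse Subspace Clustering (SSC) is guaranteed up to order $\log(n/d)/\log N$ [15]. The Nearest Subspace Neighbor (NSN) algorithm of Park, Caramanis and Sanghavi [10] reaches order $\log n/\log N$. For polynomially many subspaces and $n$ nearly linear in $d$, only the last guarantee allows $d/p$ to be a constant.

The gain comes from rare events. Each point has a few neighbors in its subspace at inner product about $\sqrt{\log n/d}$, and NSN starts from these. It is natural to ask whether a better algorithm could keep the guarantee when the points are only close to uniform.

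**Our contributions:** We answer this question negatively for low-degree polynomials, and we find the rate that can be kept. For example, take $n=d\log^3d$, $L=d^6$, and $d/p$ a small constant.

- On uniform points, NSN leads to exact clustering [10]. A polynomial of degree at most $\log d$ also succeeds.
- Now move each point by at most $1/\log d$ within its subspace. Exhaustive search still clusters exactly. However, NSN picks a wrong first neighbor for almost every point, and every polynomial of degree $c\log^2d/\log\log d$ fails.

More generally, each of the three published rates is the low-degree barrier for a different assumption on the points (Table 1).

| Points within a subspace | Degree $O(\log N)$ can fail once $d/p\gg$ | Guarantee of the same order |
|---|---|---|
| iid from an isotropic law | $1/\log N$ | TSC, LRSSC (for uniform points) |
| uniform, moved by a small constant | $\log(n/d)/\log N$ | SSC (for uniform points); Theorem 3.2 |
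| uniform, moved by $\eta$ | $\log(n/(\eta d))/\log N$ | Theorem 3.2 |
| uniform | $\log n/\log N$ | NSN |

*Table 1: Our lower bounds, for $n^5\le L\le\exp(d^{1/12})$. The last row has content only when $L$ is superpolynomial in $n$.*

### 1.1 Related work

The results in [6, 10, 15, 19] are sufficient conditions. We know of no published computational lower bound for their noiseless model or for small perturbations of it. Wang, Wang and Singh [18] gave an example in which adversarial noise breaks one algorithm, SSC. Hardt and Moitra [5] proved worst-case hardness of finding one subspace among outliers, assuming the small set expansion conjecture. The gap studied by Pesce et al. [11] concerns a different model, Gaussian mixtures with sparse means. Our question is modeled on the work of Moitra, Perry and Wein [9] on the fragility of thresholds in community detection.

We use the low-degree estimation framework of Schramm and Wein [12]. It has been applied to clustering with additive Gaussian noise by Even, Giraud and Verzelen [4] and by Carpentier and Verzelen [3]. As in [3], we exploit rotation and permutation invariance. As in Sohn and Wein [14], we build a dual certificate from independent latent variables. Our model has no noise variables, so we build it from one point of each cluster. The effect of the remaining points is removed by inverting a power series, in the spirit of virial inversion in statistical mechanics [7].

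Our perturbation uses Šidák's inequality to control many inner products at once. Alon and Klartag [1] used the inequality in this way for sketching.

### 1.2 Notation

We write $\sigma_m$ for the uniform law on $\mathbb S^{m-1}$ and $w_i$ for the label of the data point $y_i$. The *coherence* of unit vectors $x=(x_1,\dots,x_n)$ is $\mathrm{coh}(x)=\max_{i\ne j}|\langle x_i,x_j\rangle|$. Schatten norms are denoted by $\|\cdot\|_{S_q}$. Positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise. Throughout,
$$\Lambda=\log\frac{n}{\eta d}.$$

## 2 Algorithms

### 2.1 Sequential Repulsion (SR)

A point in $\mathbb R^d$ has enough freedom to shrink about $\eta^2d$ inner products while moving only a distance $\eta$. The following procedure uses this freedom to erase the rare large ones.

> **Algorithm 1: Sequential Repulsion**
>
> **Input:** iid points $x_1,\dots,x_n\sim\sigma_d$ and a distance $\eta$.
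>
> 1. Set $\mu^2=\frac8d\log\frac{100n}{\eta^2d}$.
> 2. For $i=1,\dots,n$, let $\mathcal K_i=\{v\in\mathbb S^{d-1}:|\langle v,x'_j\rangle|\le\mu\text{ for all }j<i\}$. Draw $x'_i$ uniformly from $\mathcal K_i$, coupled to $x_i$ as in Lemma B.2.
> 3. If $\|x'_i-x_i\|\le\eta$ for every $i$, output $x'$. Otherwise output $x$.

### 2.2 Clustering algorithms

NSN grows a neighborhood of $y_i$ by repeatedly adding the point closest to the span of those already chosen. We need only its first step, which picks the $j\ne i$ maximizing $|\langle y_i,y_j\rangle|$, whatever the parameter settings.

*Thresholding*, a variant of TSC, joins $i$ and $j$ when $|\langle y_i,y_j\rangle|>\sqrt{6\log N/p}$. It returns the connected components.

## 3 Theoretical results

### 3.1 Statistical models

Let $\nu$ be a law on $(\mathbb S^{d-1})^n$. Independently for each $l\in[L]$, draw $x\sim\nu$ and an independent uniformly random $p\times d$ matrix $U_l$ with orthonormal columns. The $l$th *cluster* is $(U_lx_1,\dots,U_lx_n)$. The data $y_1,\dots,y_N$ are the points of all clusters in uniformly random order.

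- In the *fully random model*, $\nu=\sigma_d^{\otimes n}$.
- We call $\nu$ an *$\eta$-perturbation* if $\tilde x\sim\nu$ can be coupled with $x\sim\sigma_d^{\otimes n}$ so that $\max_i\|\tilde x_i-x_i\|\le\eta$ almost surely.

Let $\chi=\mathbb I\{w_1=w_2\}$, so that $\mathbb E\chi=(n-1)/(N-1)\le1/L$. Define
$$\mathrm{Corr}_D^2=\sup_{\deg f\le D}\frac{(\mathbb E f\chi)^2}{\mathbb Ef^2\cdot\mathbb E\chi}\in[0,1],$$
where $f$ ranges over polynomials in the coordinates of the data. The least mean squared error at degree $D$ is $(1-\mathrm{Corr}_D^2)\,\mathbb E\chi$. Thus $\mathrm{Corr}_D\to0$ means that no such polynomial asymptotically improves on the estimate $0$. Degree $O(\log N)$ is the usual proxy for polynomial time.

### 3.2 Main theorems

The first theorem is the lower bound.

**Theorem 3.1.** *There are constants $c,C>0$ with the following property. Suppose that*
$$d\ge C,\qquad n\ge2d,\qquad p\ge2d,\qquad n^5\le L\le\exp(d^{1/12}),\tag{1}$$
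*and let $1/d\le\eta\le1$. There is an $\eta$-perturbation for which:*

*(a) $\mathrm{Corr}_D^2\le2/n^2$ whenever*
$$1\le D\le c\cdot\frac dp\cdot\frac{\log^2L}{\Lambda}.$$

*(b) If $d/p\ge C\Lambda/\log L$, then for any given subspace, with probability at least $1-2/n^2$, NSN picks a wrong first neighbor for all $n$ of its points.*

*(c) Almost surely, $d+1$ data points are linearly dependent if and only if they share a label.*

*If $n/(\eta d)\ge d^{1/4}$, the fully random model itself has these properties.*

Since $\log L\asymp\log N$, the degree in (a) is $\omega(\log N)$ as soon as $d/p\gg\Lambda/\log N$. By (c), the obstacle is computational. Part (b) removes the one good starting point per subspace on which the recovery step of [10] relies.

The next theorem shows that $\Lambda/\log N$ is the right order.

**Theorem 3.2.** *For every $\alpha\ge1$ and $\epsilon\in(0,1/3)$ there are $\eta_0,d_0>0$ with the following property. Let $d\ge d_0$, $2d\le n\le d^\alpha$, $1/d\le\eta\le\eta_0$, and*
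$$\frac dp\le\frac{\Lambda}{400\,\alpha\log N}.$$
*Under every $\eta$-perturbation, thresholding makes no false connection with probability at least $1-1/N$. For any given subspace, with probability at least $1-\epsilon$, one component contains at least $(1-\epsilon)n$ of its points.*

Theorem 3.1 also limits guarantees stated in terms of the affinity $\|U_k^\top U_l\|_F/\sqrt d$. Under (1), the concentration inequality for random subspaces in [10, Appendix B.2] gives maximum affinity at most $(1+o(1))\sqrt{d/p}$ with high probability. Take $n=d\log^3d$, $L=d^6$ and constant $\eta$. The semi-random theorem of [10] then allows affinity of order $(\log d)^{-1/2}$. A low-degree method that tolerates perturbations can exceed this by at most a factor of order $\sqrt{\log\log d}$.

We derive Theorem 3.1 from a bound for general configurations. Let $P_j$ be the degree-$j$ Gegenbauer polynomial of $\mathbb S^{p-1}$, normalized by $P_j(1)=1$. Put
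$$\lambda_j=\mathbb E\,P_j(\langle x_I,x_J\rangle),$$
where $x\sim\nu$ and $(I,J)$ is a uniformly random pair of distinct indices.

**Theorem 3.3.** *There are constants $c,C>0$ with the following property. Let $n\ge C$ and $L\ge n^5$. Suppose that $\nu\{\mathrm{coh}>\mu\}\le\delta\le1/(8n)$, that*
$$1\le D\le c\min\Big\{p^{1/6},\ \frac{\log^2L}{1+p\mu^2}\Big\},$$
*and that $\lambda_j\ge-1/(4n)$ for $1\le j\le D$. Then $\mathrm{Corr}_D^2\le\delta+L^{-1/2}$.*

The condition on $\lambda_j$ always holds for iid points. This gives the first row of Table 1.

**Corollary 3.4.** *Fix an integer $\alpha\ge2$. Assume (1), with $d/2$ a sufficiently large prime and $n\le(d/2)^\alpha$. There is a centered law on $\mathbb S^{d-1}$ with covariance $I/d$ such that iid points from it give $\mathrm{Corr}_D^2\le2/n^2$ for $1\le D\le c_\alpha(d/p)\log^2L$.*

Finally, low-degree polynomials do succeed at constant $d/p$ before the perturbation. Their failure in the example of Section 1 is therefore caused by the perturbation.

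**Proposition 3.5.** *Fix $\alpha\ge1$. In the fully random model with $n\ge2d$, $N\le d^\alpha$ and $d/p\le e^{-20\alpha}/32$, we have $\mathrm{Corr}_{\lfloor\log d\rfloor}\to1$ as $d\to\infty$.*

## A Discussion of scope

Our lower bounds are unconditional statements about polynomials and about NSN. For general polynomial-time algorithms they are evidence and not a proof. Jia and Vijayaraghavan [8] give a subspace recovery problem with bounded $d$ in which testing $(d+1)$-tuples beats the low-degree prediction. In our setting that search takes time $N^{\Theta(d)}$.

Theorems 3.1 and 3.2 match up to constant factors when $n$ is polynomial in $d$. Theorem 3.2 gives approximate clustering, and it uses the independence of the perturbation from the bases $U_l$. We have not optimized the exponent in $L\ge n^5$.

## B Proofs

### B.1 Proof outline

The main work is Theorem 3.3. First we show that, to a polynomial of degree $D$, a few points of one cluster resemble independent uniform points, up to a factor
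$$\beta=2\exp\Big(\sqrt{D(1+p\mu^2)}\Big)$$
per point. Under our assumptions $\beta$ is a small power of $L$. Next we take one point from each cluster. These points are exactly independent and uniform. From them we build a certificate that gains a factor of about $L^{-1/2}$ per point, which absorbs the losses in $n$ and $\beta$.

Theorem 3.1 then follows because SR produces coherence $O(\sqrt{\Lambda/d})$.

### B.2 Preliminary lemmas

For a unit vector $y$ and $v\sim\sigma_m$,
$$c\,e^{-2ms^2}\le\Pr\{|\langle y,v\rangle|>s\}\le2e^{-ms^2/2}.\tag{2}$$
The upper bound is the standard cap bound. The lower bound holds for $s\le1/4$ and $m\ge16$, by integrating the density of $\langle y,v\rangle$ over $[s,s+m^{-1/2}]$.

Let $\mathcal H_j\subset L^2(\sigma_p)$ be the space of spherical harmonics of degree $j$; see [2] for the facts we use. Since the data are shuffled, we may assume that a cluster $(z_1,\dots,z_n)$ is exchangeable. Its law is invariant under $O(p)$, and we use the equivariant version of its conditional law given $z_1$. The Funk–Hecke formula gives
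$$\mathbb E[g(z_2)\mid z_1]=\lambda_j\,g(z_1),\qquad g\in\mathcal H_j.\tag{3}$$
If the $x_i$ are iid, then $\lambda_j\|g\|^2=\mathbb E\big[(\mathbb E[g(z_1)\mid U])^2\big]\ge0$, where $U$ is the basis of the cluster.

**Lemma B.1.** *Suppose that $\mathrm{coh}(z)\le\mu$ almost surely and $1\le D\le cp^{1/6}$. Let $k\le\min(D+1,n-1)$. For every polynomial $F$ of degree at most $D$ in $k$ points, and every unit vector $y$,*
$$\big|\mathbb E[F(z_2,\dots,z_{k+1})\mid z_1=y]\big|\le\beta^k\|F\|_{L^2(\sigma_p^{\otimes k})}.$$

**Lemma B.2.** *Let $d\ge C$, $n\ge2d$ and $d^{-1/4}\le\eta\le1$. In Algorithm 1, for all values of the earlier points, $\sigma_d(\mathcal K_i)>0$. Moreover, $\sigma_d$ and $\sigma_d(\cdot\mid\mathcal K_i)$ can be coupled to lie within distance $\eta$, except with probability $e^{-\eta^2d/20}$.*

**Lemma B.3.** *Let $x_1,\dots,x_n\sim\sigma_d$ be iid, $d\ge4$. Let $M_{ij}=g(\langle x_i,x_j\rangle)$ for $i\ne j$ and $M_{ii}=0$. Write $m_4=\mathbb EM_{12}^4$.*

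*(a) $\mathbb E[M_{12}M_{23}M_{34}M_{41}]\le(\mathbb EM_{12})^4+m_4/d$.*

*(b) If $\mathbb EM_{12}=0$, then $\mathbb E\|M\|_{S_4}^4\le m_4(2n^3+n^4/d)$.*

*(c) If $g$ is odd and $\mathbb E[M_{12}\langle x_1,x_2\rangle]=0$, then $\mathbb E\|M\|_{S_4}^4\le m_4(2n^3+n^4/d^2)$.*

### B.3 Proof of Theorem 3.3

Take $c\le10^{-4}$, so that $\beta\le2L^{1/100}$.

**Step 1: Removing the exceptional clusters**

The later steps prove the following.

**Claim.** *Consider the model with $\ell$ clusters, where $L/2\le\ell\le L$. Suppose that $\mathrm{coh}\le\mu$ almost surely and that $\lambda_j\ge-1/(2n)$ for $1\le j\le D$. Then $\mathrm{Corr}_D^2\le9\beta^2/(\ell-1)$.*

To deduce the theorem, call a cluster bad if its coherence exceeds $\mu$. Let $\mathcal F$ record which clusters are bad, their points, and the positions of those points in the data. Given $\mathcal F$, the other points follow our model with $\nu$ conditioned on $\mathrm{coh}\le\mu$. Since $|P_j|\le1$, the conditioning changes each $\lambda_j$ by at most $2\delta\le1/(4n)$.

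Let $\mathcal E\in\mathcal F$ be the event that at least $L/2$ clusters are good and that $y_1,y_2$ belong to good clusters. Put $\zeta^2=9\beta^2/(L/2-1)$ on $\mathcal E$, and $\zeta=1$ otherwise. For $\deg f\le D$, the Claim on $\mathcal E$ and Cauchy–Schwarz off $\mathcal E$ give
$$|\mathbb E[f\chi\mid\mathcal F]|\le\zeta\sqrt{\mathbb E[f^2\mid\mathcal F]\;\mathbb E[\chi\mid\mathcal F]}.$$
Hence $\mathrm{Corr}_D^2\le\mathbb E[\zeta^2\mid\chi=1]$. The labels are independent of the configurations, so $\Pr\{\mathcal E^c\mid\chi=1\}\le\delta+2^L\delta^{L/2}$. Therefore
$$\mathrm{Corr}_D^2\le\frac{9\beta^2}{L/2-1}+\delta+2^{-L}\le\delta+L^{-1/2}.$$

From now on we work under the hypotheses of the Claim. Put $B=n\beta$ and $r=\sqrt{D/(\ell-2)}$. Since $B^2\le4L^{0.42}$, $D\le\log^2L$ and $L$ is large,
$$128B^2r\le1.\tag{4}$$

**Step 2: An algebra of symmetric polynomials**

Let
$$\mathcal H=\bigoplus_{j=1}^D\mathcal H_j,\qquad\mathcal A=\bigoplus_{k=0}^D\mathrm{Sym}^k\mathcal H.$$
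The *order-$k$ component* $u_k$ of $u\in\mathcal A$ is a symmetric function of $k$ points, with mean zero in each. We give it the norm of $L^2(\sigma_p^{\otimes k})$, and we take different orders to be orthogonal.

Multiply elements by symmetrizing their tensor product and discarding orders above $D$. This makes $\mathcal A$ a commutative algebra in which $\|u_kv_m\|\le\|u_k\|\|v_m\|$. Thus, for each $s>0$, the norm
$$\|u\|_{(s)}=\sum_ks^k\|u_k\|$$
is submultiplicative. Every element with constant term $1$ is invertible.

Let $\Pi$ be the orthogonal projection of $\mathcal A$ onto the parts whose harmonic degrees sum to at most $D$. Its kernel is an ideal. We write $u\equiv v$ when $\Pi u=\Pi v$.

Define $h(y)\in\mathcal H$ by $\langle g,h(y)\rangle=g(y)$ for all $g\in\mathcal H$. Let $f$ have degree at most $D$. Averaging $f$ over permutations of $y_3,y_4,\dots$ preserves $\mathbb Ef\chi$ and does not increase $\mathbb Ef^2$. So we may assume that $f$ is symmetric in these points. Expanding in spherical harmonics then gives
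$$f=\Big\langle\phi(y_1,y_2),\ \prod_{i\ge3}(1+h(y_i))\Big\rangle,\tag{5}$$
where $\phi$ takes values in $\Pi\mathcal A$. Each $\phi_k$ has total degree at most $D$ in its $k+2$ points.

**Step 3: Moments of one cluster**

For a unit vector $y$ and $g\in\mathcal H$, define
$$a=\Pi\,\mathbb E\prod_{i=1}^n(1+h(z_i)),\qquad b(y)=\Pi\,\mathbb E\Big[\prod_{i=2}^n(1+h(z_i))\Bigm|z_1=y\Big],$$
$$\Theta(g)=\Pi\,\mathbb E\Big[g(z_1)\prod_{i=1}^n(1+h(z_i))\Big].$$
Their constant terms are $1$, $1$ and $0$. For $k\ge1$ we have
$$\|a_k\|\le B^k,\qquad\|b(y)_k\|\le B^k,\qquad\|\Theta(g)_k\|\le B^k\|g\|.\tag{6}$$

To see this, pair $\Theta(g)$ with $F\in\Pi\,\mathrm{Sym}^k\mathcal H$. The result is $\sum_{|S|=k}\mathbb E[g(z_1)F(z_S)]$. Condition on $z_1$ and apply Lemma B.1, to $F(z_1,\cdot)$ if $1\in S$ and to $F$ otherwise. Cauchy–Schwarz in $z_1$ then bounds each term by $\beta^k\|g\|\|F\|$. There are at most $n^k$ terms. The other two bounds follow in the same way.

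By (3), the map $A:g\mapsto\Theta(g)_1$ acts on $\mathcal H_j$ as the scalar $1+(n-1)\lambda_j\ge1/2$. Hence $\|A^{-1}\|\le2$.

**Step 4: Inversion**

Put $\Phi(g)=a^{-1}\Theta(g)$, with components $\Phi_k:\mathcal H\to\mathrm{Sym}^k\mathcal H$. Then $\Phi_0=0$ and $\Phi_1=A$. By (6), $\|\Phi_k\|$ is at most the coefficient of $t^k$ in
$$\Big(1-\frac{Bt}{1-Bt}\Big)^{-1}\frac{Bt}{1-Bt}=\frac{Bt}{1-2Bt}.$$
In particular, $\|\Phi_k\|\le(2B)^k$.

Extend $\Phi$ multiplicatively to an algebra endomorphism of $\mathcal A$. It is triangular with respect to order, with diagonal blocks $A^{\otimes k}$, so it is an automorphism. Let $\Psi$ be its inverse. We show that
$$\|\Psi u\|_{(r)}\le\|u\|_{(4r)}\qquad\text{for all }u\in\mathcal A.\tag{7}$$

Let $\Psi_j:\mathcal H\to\mathrm{Sym}^j\mathcal H$ be the components of $\Psi$ on $\mathcal H$. For $u\in\mathrm{Sym}^k\mathcal H$, the component $(\Psi u)_m$ is the symmetrization of
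$$\sum_{\substack{j_1+\dots+j_k=m\\ j_i\ge1}}(\Psi_{j_1}\otimes\dots\otimes\Psi_{j_k})\,u.$$
Its norm is at most $\|u\|\sum\prod_i\|\Psi_{j_i}\|$. So it suffices to prove that $s_m:=\sum_{j\le m}r^j\|\Psi_j\|\le4r$ for every $m$.

We have $\Psi_1=A^{-1}$, so $s_1\le2r$. For $m\ge2$, the identity $\Psi\Phi g=g$ gives
$$\Psi_m(Ag)=-\sum_{k=2}^m\big(\Psi(\Phi_kg)\big)_m.$$
The right side involves only $\Psi_1,\dots,\Psi_{m-1}$. If $s_{m-1}\le4r$, then summing these identities and using (4) gives
$$s_m\le2r+2\sum_{k\ge2}(2Bs_{m-1})^k\le2r+256B^2r^2\le4r.$$
This proves (7).

**Step 5: The dual certificate**

Write $\mathbb E_0$ and $\mathbb E_1$ for expectation given $\chi=0$ and $\chi=1$. Define $\psi(y_1,y_2)\in\mathcal A$ by
$$\langle\psi(y_1,y_2),u\rangle=\langle\phi(y_1,y_2),a^{\ell-1}u\rangle\qquad\text{for all }u\in\mathcal A.$$
Each $\psi_k$ is a sum of components of $\phi$ with some arguments integrated against fixed functions. It therefore has total degree at most $D$ in its $k+2$ points. Let $\|\psi_k\|$ be its norm in $L^2(\sigma_p^{\otimes(k+2)})$. We show that
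$$\|\psi_k\|\le2(4r)^k\sqrt{\mathbb E_0f^2}.\tag{8}$$

Given $\chi=0$, we may take $y_1,y_2$ to be the first points of two independent clusters. Let $v_1,\dots,v_{\ell-2}$ be the first points of the other clusters. These $\ell$ points are iid with law $\sigma_p$. For $u\in\mathcal A$, set
$$Z_u=\sum_{m=0}^D\binom{\ell-2}{m}^{-1}\sum_{|S|=m}u_m(v_S).$$
The terms for different sets $S$ are orthogonal, and $\binom{\ell-2}{m}\ge r^{-2m}$. Hence
$$\mathbb EZ_u^2=\sum_m\binom{\ell-2}{m}^{-1}\|u_m\|^2\le\|u\|_{(r)}^2.\tag{9}$$

Let $Q$ be the product of $1+h(y)$ over all points of those $\ell-2$ clusters. For $u=g^m$ with $g\in\mathcal H$, independence of the clusters gives
$$\mathbb E[Z_uQ]\equiv\Theta(g)^ma^{\ell-2-m}=a^{\ell-2}\Phi(u).$$
Such powers span $\mathcal A$, so $\mathbb E[Z_uQ]\equiv a^{\ell-2}\Phi(u)$ for every $u$. By (5), even when $u$ depends on $(y_1,y_2)$,
$$\mathbb E_0[fZ_u\mid y_1,y_2]=\big\langle\phi(y_1,y_2),\ b(y_1)\,b(y_2)\,a^{\ell-2}\,\Phi(u)\big\rangle.$$

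Now choose
$$u=\Psi\big(a\,b(y_1)^{-1}\,b(y_2)^{-1}\,\psi_k(y_1,y_2)\big).$$
Then $\mathbb E_0[fZ_u]=\|\psi_k\|^2$. By (4) we have $4rB\le1/32$. So (6) gives $\|a\|_{(4r)}\le32/31$ and $\|b(y)^{-1}\|_{(4r)}\le31/30$. With (7), this yields
$$\|u\|_{(r)}\le2(4r)^k\|\psi_k(y_1,y_2)\|.$$
By (9), $\mathbb E_0Z_u^2\le4(4r)^{2k}\|\psi_k\|^2$. Cauchy–Schwarz now gives (8).

**Final Step: Proof of the Claim**

Given $\chi=1$, the points $y_1,y_2$ lie in one cluster, and the other $\ell-1$ clusters are independent of it. By (5),
$$\mathbb E_1f=\sum_k\binom{n-2}{k}\,\mathbb E\,\psi_k(z_1,\dots,z_{k+2}).$$
Lemma B.1 and (8) give
$$|\mathbb E_1f|\le\beta\sum_kB^k\|\psi_k\|\le2\beta\sum_k(4rB)^k\sqrt{\mathbb E_0f^2}\le3\beta\sqrt{\mathbb E_0f^2}.$$
Let $\pi=\mathbb E\chi\le1/\ell$. Then $\mathbb Ef\chi=\pi\,\mathbb E_1f$ and $\mathbb Ef^2\ge(1-\pi)\,\mathbb E_0f^2$. Hence
$$\mathrm{Corr}_D^2\le\frac{9\beta^2\pi}{1-\pi}\le\frac{9\beta^2}{\ell-1}.\qquad\square$$

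### B.4 Proof of Theorem 3.1

Every $D$ in (a) satisfies $D\le cd^{1/6}$. We give an absolutely continuous $\eta$-perturbation $\nu$ such that
$$\nu\{\mathrm{coh}>\mu\}\le n^{-2},\qquad\mu^2\le C\Lambda/d,\qquad\lambda_j\ge-\frac1{4n}\quad(1\le j\le cd^{1/6}).\tag{10}$$

*Case 1: $n/(\eta d)\ge d^{1/4}$.* Here $\log n\le\Lambda+\log d\le5\Lambda$. Leave the points unchanged and take $\mu^2=8\log n/d$. The coherence bound follows from (2) and a union bound. Also $\lambda_j\ge0$, since the points are iid.

*Case 2: $n/(\eta d)<d^{1/4}$.* Here $\eta>d^{-1/4}$ and $n<d^{5/4}$. Use SR, whose parameter satisfies $\mu^2\le C\Lambda/d$. By Lemma B.2, it outputs $x'$ except with probability $ne^{-\sqrt d/20}\le n^{-2}$. We always have $\mathrm{coh}(x')\le\mu$. Both $x$ and $x'$ have densities, so the output does too.

Let $\lambda'_j$ be the coefficients for the law of $x'$.

- For odd $j$ we have $\lambda'_j=0$, because changing the sign of one point preserves the law of $x'$.
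- For $j=2$ we have $P_2(t)=(pt^2-1)/(p-1)$. The Gram matrix of $x'$ has trace $n$ and rank at most $d$, so its squared Frobenius norm is at least $n^2/d$. Its mean squared off-diagonal entry is thus at least $\frac{n-d}{d(n-1)}\ge\frac1{2d}\ge\frac1p$. Hence $\lambda'_2\ge0$.
- For even $j\ge4$ we use Laplace's formula $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is a coordinate of a point drawn from $\sigma_{p-1}$. Since $\|\xi\|_{L^j}\le\sqrt{j/(p-1)}$,
$$|\lambda'_j|\le\Big(\mu+\sqrt{j/(p-1)}\Big)^j\le d^{-5/3}.$$

Therefore $\lambda_j\ge-d^{-5/3}-2n^{-2}\ge-1/(4n)$, and (10) holds.

*Part (a).* We have $1+p\mu^2\le C\Lambda p/d$. Theorem 3.3 gives $\mathrm{Corr}_D^2\le n^{-2}+L^{-1/2}\le2n^{-2}$.

*Part (b).* Condition on the given cluster, and suppose that its coherence is at most $\mu$. Take one point from each other cluster. These $L-1$ points are iid uniform. The hypothesis gives $2p\mu^2\le\frac12\log L$, and (1) gives $\mu\le1/4$. By (2), the probability that none of them has absolute inner product above $\mu$ with a fixed point is at most $e^{-c\sqrt L}$. If one of them does, NSN picks a wrong first neighbor for that point. The total exceptional probability is at most $n^{-2}+ne^{-c\sqrt L}\le2n^{-2}$.

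*Part (c).* Any $d+1$ points of one cluster are dependent. By absolute continuity, any $d$ of them are almost surely independent. Now take $d+1$ points that are not all in one cluster, and group them by label. The groups span independent, uniformly random subspaces whose dimensions sum to $d+1\le p$. The sum of these subspaces is almost surely direct. $\square$

### B.5 Proof of Theorem 3.2

Two points from different clusters are independent and uniform. So (2) and a union bound give the claim about false connections. For the second claim, constants may depend on $\alpha$ and $\epsilon$.

**Step 1: A test matrix for the unperturbed points**

Let $\tau^2=\Lambda/(16\alpha d)$. The threshold of the algorithm is at most $\tau/2$. We have $\Lambda\le\alpha\log d$, and $\tau\ge d^{-1/2}$ if $\eta_0$ is small.

Let $G$ be the Gram matrix of the unperturbed points of one cluster. Define matrices $W,R,V$ with zero diagonal by
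$$W_{ij}=\mathrm{sign}(G_{ij})\,\mathbb I\{|G_{ij}|\ge\tau\},\qquad R_{ij}=W_{ij}-\kappa d\,G_{ij},\qquad V_{ij}=G_{ij}W_{ij}-\kappa,$$
where $\kappa=\mathbb E[G_{12}W_{12}]\le d^{-1/2}$. By (2),
$$\kappa\ge c\,\tau e^{-\Lambda/(8\alpha)}\ge c\,d^{-5/8}.\tag{11}$$

We have $\mathbb ER_{12}^4\le C$ and $\mathbb EV_{12}^4\le C/d^2$. Apply Lemma B.3(c) to $R$ and Lemma B.3(b) to $V$, followed by Markov's inequality. Apply to $G$ the norm bound for matrices with independent isotropic subgaussian rows [17, Theorem 5.39]. With probability at least $1-\epsilon$,
$$\|R\|_{S_4}\le Cn\Big(\frac1n+\frac1{d^2}\Big)^{1/4},\qquad\|V\|_{\rm op}\le Cnd^{-3/4},\qquad\|G\|_{\rm op}\le\frac{Cn}d.\tag{12}$$

**Step 2: No perturbation creates a large empty cut**

Assume (12), and let $\tilde G$ be the Gram matrix after the perturbation. Suppose that the threshold graph on this cluster has no component of size at least $(1-\epsilon)n$. Then its components can be grouped into two sets $S,T$, each of size at least $\epsilon n$. On $S\times T$ we have $|\tilde G_{ij}|\le\tau/2$.

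Let $E$ equal $G-\tilde G$ on $S\times T$ and zero elsewhere. By (11) and (12), for large $d$,
$$\langle W,E\rangle\ge\frac12\sum_{S\times T}G_{ij}W_{ij}\ge\frac12\big(\kappa|S||T|-n\|V\|_{\rm op}\big)\ge\frac{\epsilon\kappa n^2}{8}.\tag{13}$$

Let $X$ and $\tilde X$ have the original and perturbed points as columns. The nonzero block of $E$ is
$$(X_S-\tilde X_S)^\top X_T+\tilde X_S^\top(X_T-\tilde X_T),$$
so $\|E\|_{S_1}\le\eta n$. Also $\|E\|_{S_2}\le\sqrt d\,\|G\|_{\rm op}+n\tau\le Cn\tau$. By interpolation, $\|E\|_{S_{4/3}}\le Cn\sqrt{\eta\tau}$. Hölder's inequality, (11) and (12) now give
$$\frac{\langle W,E\rangle}{\kappa n^2}\le\frac{\kappa d\,\|G\|_{\rm op}\|E\|_{S_1}+\|R\|_{S_4}\|E\|_{S_{4/3}}}{\kappa n^2}\le C\eta+C\eta^{1/4}e^{\Lambda/(8\alpha)}\Big(\frac{\eta d}n+\frac\eta d\Big)^{1/4}.$$
Here we used $\tau^{-1/2}\le d^{1/4}$. Both $\eta d/n$ and $\eta/d$ are at most $e^{-\Lambda/\alpha}$, so the right side is at most $C\eta^{1/4}$. This contradicts (13) when $\eta_0$ is small. $\square$

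### B.6 Proof of Corollary 3.4

Let $q=d/2$ and identify $\mathbb R^d$ with $\mathbb C^q$. Draw a uniform phase $\theta$. Draw a uniform polynomial $g$ over $\mathbb F_q$ with $g(0)=0$ and degree at most $4\alpha+1$. Set
$$u=q^{-1/2}e^{\mathrm i\theta}\big(e^{2\pi\mathrm i\,g(s)/q}\big)_{s\in\mathbb F_q}.$$
Then $\mathbb Eu=0$, $\mathbb Euu^*=I/q$ and $\mathbb Euu^\top=0$. So $u$ has real covariance $I/d$.

To smooth this law, put $x=\sqrt{1-\tau^2}\,u+\tau\xi$, where $\tau^2=1/\log n$ and $\xi$ is a uniform unit vector in $\mathbb R^d$ orthogonal to $u$. This is again centered with covariance $I/d$.

Take $n$ independent copies. Their polynomials are distinct except with probability $n^2q^{-4\alpha-1}\le n^{-2}/q$. In that case Weil's bound on exponential sums gives $|\langle u_i,u_j\rangle|\le4\alpha/\sqrt q$. Moreover,
$$|\langle x_i,x_j\rangle|\le|\langle u_i,u_j\rangle|+\tau|\langle u_i,\xi_j\rangle|+\tau|\langle\xi_i,x_j\rangle|.$$
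By (2), each of the last two terms is at most $\sqrt{10/(d-1)}$, except with probability $2n^{-5}$. Theorem 3.3 therefore applies with $\mu=C\alpha/\sqrt d$ and $\delta=n^{-2}$. $\square$

### B.7 Proof of Proposition 3.5

Let $q=\lfloor(\log d)/10\rfloor$, and let $t_m$ denote a coordinate of a point drawn from $\sigma_m$. Put $g(t)=t^{2q}/\mathbb Et_d^{2q}$ and
$$f=\frac1{n-2}\sum_{j\ge3}g(\langle y_1,y_j\rangle)\,g(\langle y_2,y_j\rangle).$$
This has degree $8q\le\log d$. We have $\mathbb Et_m^{2k}=\prod_{i<k}\frac{2i+1}{m+2i}$ and $(4k-1)!!\le4^k((2k-1)!!)^2$. It follows that
$$\|g(t_d)\|_{L^4}\le4^q,\qquad\|g(t_p)\|_{L^4}\le4^q(2d/p)^q.$$

Condition on the labels. By Hölder's inequality, the terms in which $w_1,w_2,w_j$ are not all equal have total $L^2$ norm at most $N(32d/p)^q=O_\alpha(1/N)$. This is $o(\sqrt{\mathbb E\chi})$.

The other terms occur only when $\chi=1$. They then form an average of $n-2$ variables of mean $1$. By Lemma B.3(a), its variance is at most $256^q\big(\frac1{n-2}+\frac1d\big)=o(1)$. Hence $\mathbb E(f-\chi)^2=o(\mathbb E\chi)$. $\square$

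### B.8 Proof of Lemma B.1

The case $k=0$ is trivial. Otherwise, average $F$ over the orthogonal maps that fix $y$. This preserves the conditional expectation and does not increase $\|F\|$. By the first fundamental theorem for the orthogonal group, the average equals $q(t)$ for a polynomial $q$ of degree at most $D$. Here $G$ is the Gram matrix of $y$ and the $k$ points, and
$$t=\sqrt p\,(G_{ij})_{i<j}\in\mathbb R^m,\qquad m=\tbinom{k+1}2\le k^2\le4D^2.$$
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$.

*Comparison of norms.* Under $\sigma_p^{\otimes k}$, the density of $t$ is proportional to $(\det G)^{(p-k-2)/2}$. On the ball $\mathcal B=\{\|t\|\le10D\}$, Taylor expansion gives
$$\tfrac{p-k-2}2\log\det G=-\tfrac12\|t\|^2+O(D^3/\sqrt p).$$
So the density of $t$ relative to $\gamma$ is constant on $\mathcal B$ up to a factor $e^{O(c^3)}$. Since $\mathbb E\|t\|^2=m$, the ball has probability at least $0.96$. For small $c$, the relative density is therefore at least $1/2$ throughout $\mathcal B$.

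Gaussian concentration gives $\gamma(\mathcal B^c)\le e^{-32D^2}$. Hypercontractivity gives $\|q\|_{L^4(\gamma)}^2\le3^D\|q\|_{L^2(\gamma)}^2$. By Cauchy–Schwarz, at least half of $\int q^2\,d\gamma$ comes from $\mathcal B$. We conclude that $\|q\|_{L^2(\gamma)}\le2\|F\|$.

*Pointwise bound.* Put $M=k^2(1+p\mu^2)$. Then $m\le M$, and $\|t\|^2\le M$ at every configuration of coherence at most $\mu$. Let $H_J$ be the orthonormal Hermite polynomials on $\mathbb R^m$. For $0<s<1$, Mehler's formula gives
$$\sum_{|J|\le D}H_J(t)^2\le s^{-D}\sum_Js^{|J|}H_J(t)^2=s^{-D}(1-s^2)^{-m/2}\exp\Big(\frac{s\|t\|^2}{1+s}\Big).$$
Take $s=D/(D+M)$. Using $\log(1+x)\le\sqrt x$, the logarithm of the right side is at most
$$D\log\Big(1+\frac MD\Big)+\frac M2\log\Big(1+\frac DM\Big)+\frac{DM}{D+M}\le2\sqrt{DM}.$$
Hence $|q(t)|\le e^{\sqrt{DM}}\|q\|_{L^2(\gamma)}\le\beta^k\|F\|$ almost surely. $\square$

### B.9 Proof of Lemma B.2

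Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and put $s=\mu\sqrt d/2$. Šidák's inequality [13] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
$$\Pr\{|\langle g,x'_j\rangle|\le s\text{ for all }j<i\}\ge(1-e^{-s^2/2})^n\ge e^{-\eta^2d/50}.$$
If this event holds and $\|g\|\ge\sqrt d/2$, then $g/\|g\|\in\mathcal K_i$. Since $\Pr\{\|g\|<\sqrt d/2\}\le e^{-d/4}$,
$$\sigma_d(\mathcal K_i)\ge\tfrac12e^{-\eta^2d/50}.$$

Put $\epsilon=e^{-\eta^2d/20}$, and write $\mathcal S^\eta$ for the closed $\eta$-neighborhood of a set $\mathcal S$. By Strassen's theorem [16], the coupling exists if
$$\sigma_d(\mathcal S\mid\mathcal K_i)\le\sigma_d(\mathcal S^\eta)+\epsilon\qquad\text{for every closed }\mathcal S.$$
We may assume that the left side exceeds $\epsilon$. Then $\sigma_d(\mathcal S)>\frac12e^{-0.07\eta^2d}>e^{-\eta^2d/10}$, because $\eta^2d\ge\sqrt d$ is large.

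By Lévy's concentration inequality, of two sets at distance at least $\eta$, one has measure at most $e^{-(d-2)\eta^2/8}\le e^{-\eta^2d/10}$. That set cannot be $\mathcal S$, so $\sigma_d(\mathcal S^\eta)\ge1-\epsilon$, as required.

The couplings with the stated property form a nonempty compact set, with closed graph in the marginals. One can therefore be chosen measurably in the earlier points. $\square$

### B.10 Proof of Lemma B.3

The kernel $g(\langle x,x'\rangle)$ acts on the degree-$j$ harmonics of $\mathbb S^{d-1}$ as a scalar $\hat g_j$. The multiplicities $N_j$ are nondecreasing, with $N_1=d$ and $N_3\ge d^2$. We have $\hat g_0=\mathbb EM_{12}$ and $\sum_jN_j\hat g_j^2=\mathbb EM_{12}^2$. For any $J$,
$$\mathbb E[M_{12}M_{23}M_{34}M_{41}]=\sum_jN_j\hat g_j^4\le\sum_{j<J}N_j\hat g_j^4+\frac{m_4}{N_J}.$$
Taking $J=1$ gives (a). Under the hypotheses of (c) we have $\hat g_0=\hat g_1=\hat g_2=0$, and we take $J=3$.

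Finally, expand $\|M\|_{S_4}^4=\mathrm{tr}\,M^4$ over closed walks. At most $n^4$ walks have four distinct vertices, and the display above bounds their contributions. At most $2n^3$ other walks contribute, each at most $m_4$ by Hölder's inequality. This gives (b) and (c). $\square$
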